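\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The Weakest Stable Constraint Qualification for Continuous-Time Optimization Problems with Equality and Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
First and second order necessary optimality conditions, with multipliers in $L_r$, are proved for continuous-time problems under a pointwise error bound whose modulus belongs to $L_r$, $1\le r\le\infty$. Conversely, if $L_r$ multipliers exist for all objectives at all feasible points near a given one, then such an error bound must hold. Thus every first order constraint qualification that is stable under small changes of the feasible point is also a second order one, which is false in finite dimensions. We also characterize when every multiplier satisfies the second order condition on the whole critical cone.
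\end{abstract}

\section{Introduction}

The subject of this paper is the continuous-time nonlinear program
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{maximize} & P(z)=\displaystyle\int_0^T\phi(z(t),t)\,dt\\
\mbox{subject to} & h(z(t),t)=0~~\mbox{a.e.}~t\in[0,T],\\
& g(z(t),t)\ge0~~\mbox{a.e.}~t\in[0,T],\\
& z\in L_\infty([0,T];\R^n),
\end{array}
\end{equation}
in which $\phi$, $h$ and $g$ are defined on $\R^n\times[0,T]$ and take values in $\R$, $\R^p$ and $\R^m$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and derivatives refer to the first variable.

Continuous-time programming began with Bellman's bottleneck problems \cite{bellman}. Karush-Kuhn-Tucker (KKT) conditions for problems with inequality constraints were obtained by Hanson and Mond \cite{hanson}, Reiland \cite{reiland} and Zalmai \cite{zalmai}, among others. Problem (\ref{P}) was treated by Monte and de Oliveira \cite[Theorem 4.1]{MO}. They assume that the constraint gradients are bounded and equicontinuous, and that the Jacobian, augmented by slack variables, has full rank uniformly in $t$. They obtain an $L_\infty$ multiplier which satisfies a second order condition on the subspace orthogonal to the active gradients.

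The same authors later worked under a Mangasarian-Fromovitz condition \cite{MO-MF} and under a constant rank condition \cite{MO-CR}. With Moreira, they introduced asymptotic KKT conditions \cite{AKKT} and the first order constraint qualification called AKKT-regularity \cite{AKKTreg}. The latter is the weakest condition under which asymptotic KKT points are KKT points but, as we shall see, it is not necessary for optimal solutions to be KKT points. In optimal control, Li and Ye \cite{LiYe} derived first order conditions from calmness of the constraints together with a further qualification.

Here we replace these assumptions by an error bound, and prove that the error bound is necessary. Let $\kappa(x,t)$ be the local error bound modulus, at $x$, of the system $h(\cdot,t)=0$, $g(\cdot,t)\ge0$. Let $\bar z$ be feasible and let $\kappa_\epsilon(t)$ be the supremum of $\kappa(x,t)$ over the feasible $x$ with $|x-\bar z(t)|<\epsilon$. The main results are the following.
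\begin{itemize}
\item At a local optimal solution $\bar z$, the second order condition holds in every critical direction, pointwise in $t$, with a multiplier of norm at most $\kappa(\bar z(t),t)|\nabla\phi(\bar z(t),t)|$. This bound is attained. One multiplier serves all directions under a pointwise condition (H3), which follows from full rank and from constant rank (Theorem \ref{T-direct}). This contains \cite[Theorem 4.1]{MO}.
\item Multipliers in $L_r$ exist, for all objectives and at all optimal solutions in the $\epsilon$-tube about $\bar z$, if and only if $\kappa_\epsilon\in L_r$. They exist and all satisfy the second order condition on the critical cone if and only if, in addition, (H3) holds in the tube (Theorem \ref{T-main}).
\end{itemize}
Call a constraint qualification \emph{stable} if the feasible points at which it holds form a relatively open set in the $L_\infty$ norm. The second result says that ``$\kappa_\epsilon\in L_r$ for some $\epsilon>0$'' is the weakest stable constraint qualification, of first order and of second order alike. Its necessity is deduced from the mere existence of multipliers in $L_r$, with no bound on their norms, and has no counterpart in $\R^n$ (Example \ref{E-lines}). We also find the weakest first order qualification at a single point (Proposition \ref{P-first}).

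The finite-dimensional tools are known, and we prove the versions needed for completeness. Second order conditions and multiplier estimates under an error bound appear in Gfrerer \cite{gfrerer} and in Mohammadi, Mordukhovich and Sarabi \cite{MMS}. Dual descriptions of error bounds by uniformly bounded multipliers appear in Zheng and Ng \cite{ZN}. Testing a constraint qualification with specially built objectives goes back to Gould and Tolle \cite{GT}. The step particular to continuous time is Proposition \ref{P-test}, which places increasingly bad points at different instants and assembles them into one optimal solution of one problem.

Section 2 contains these tools. Equality constraints are studied in Section 3, where the full rank condition turns out to be necessary up to redundant equations. Section 4 deals with problem (\ref{P}) in full.

\section{Preliminaries}

Put $c=(h,g)$ and
\[
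S(t)=\{x\mid h(x,t)=0,\ g(x,t)\ge0\},\qquad
\rho(x,t)=\big|\big(h(x,t),\min\{g(x,t),0\}\big)\big|.
\]
Vectors of $\R^{p+m}$ are written $\lambda=(u,v)$. The residual $\rho$ satisfies
\begin{equation}\label{rho}
\rho(x,t)=\max\{-\lambda'c(x,t)\mid v\ge0,\ |\lambda|\le1\}.
\end{equation}
Let $\Omega$ be the feasible set of (\ref{P}). We fix $\bar z\in\Omega$ and $r\in[1,\infty]$, and discard null sets of instants without comment. A bar indicates evaluation along $\bar z$, as in $\nabla\bar\phi(t)=\nabla\phi(\bar z(t),t)$. For $\epsilon>0$, set
\[
S_\epsilon(t)=\{x\in S(t)\mid |x-\bar z(t)|<\epsilon\},\qquad
\Omega_\epsilon=\{z\in\Omega\mid z(t)\in S_\epsilon(t)\ \mbox{a.e.}\}.
\]
The basic hypotheses are:
\begin{itemize}
\item[(H1)] $\phi$ is measurable in $t$ and $C^1$ in $x$, $\bar\phi\in L_1$ and $\nabla\bar\phi\in L_\infty$.
\item[(H2)] $c$ is measurable in $t$ and $C^1$ in $x$.
\end{itemize}
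Hypothesis (H2) is in force throughout. By ``(H1) at $z$'' we mean (H1) with $z$ in place of $\bar z$. The classes $C^2$ and $C^\infty$ refer to $x$, with no uniformity in $t$. Data that are smooth only in a tube about $\bar z$ are covered after multiplication by a cutoff function of $x-\bar z(t)$.

\begin{definition}
The point $\bar z$ is a local optimal solution of (\ref{P}) if, for some $\delta>0$, $P(z)\le P(\bar z)$ whenever $z\in\Omega$, $\|z-\bar z\|_\infty\le\delta$ and $\phi(z(\cdot),\cdot)\in L_1$. It is a global optimal solution if this holds for all $\delta$.
\end{definition}

For $x\in S(t)$ and $y\in\R^n$, let
\begin{align*}
\Lambda(x,y,t)&=\{\lambda=(u,v)\mid y+\nabla c(x,t)'\lambda=0,\ v\ge0,\ v'g(x,t)=0\},\\
\nu(x,y,t)&=\inf\{|\lambda|\mid\lambda\in\Lambda(x,y,t)\}\in[0,\infty].
\end{align*}
The infimum is attained when finite, and $\nu$ is positively homogeneous in $y$. A \emph{multiplier} at $z\in\Omega$ is a measurable function $\lambda$ satisfying the KKT conditions
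\[
\lambda(t)\in\Lambda\big(z(t),\nabla\phi(z(t),t),t\big)~~\mbox{a.e.}~t\in[0,T].
\]
We also need the active set, the linearized cone and the indices active in a direction $d$:
\begin{align*}
I_a(x,t)&=\{j\mid g_j(x,t)=0\},\\
K(x,t)&=\{d\mid\nabla h(x,t)d=0,\ \nabla g_j(x,t)'d\ge0,\ j\in I_a(x,t)\},\\
J(x,d,t)&=\{j\in I_a(x,t)\mid\nabla g_j(x,t)'d=0\}.
\end{align*}

A vector $y$ is a \emph{Fr\'echet normal} to $S(t)$ at $x$ if $y'(\tilde x-x)\le o(|\tilde x-x|)$ for $\tilde x\in S(t)$. It is a \emph{proximal normal} if, for some $a>0$, $y'(\tilde x-x)\le|\tilde x-x|^2/a$ for all $\tilde x\in S(t)$. The gradient of a function at a local maximizer over $S(t)$ is a Fr\'echet normal. If $x$ is a point of $S(t)$ nearest to $b$, then $b-x$ is a proximal normal at $x$.

\begin{definition}
For $x\in S(t)$, the error bound modulus and the multiplier modulus are the following elements of $[0,\infty]$:
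\begin{align*}
\kappa(x,t)&=\inf\{k\ge0\mid\dist(b,S(t))\le k\rho(b,t)\ \mbox{for all $b$ near $x$}\},\\
\mu(x,t)&=\sup\{\nu(x,y,t)\mid y\ \mbox{is a Fr\'echet normal at $x$},\ |y|\le1\}.
\end{align*}
We put $\kappa_\epsilon(t)=\sup\{\kappa(x,t)\mid x\in S_\epsilon(t)\}$.
\end{definition}

The neighborhood in the definition of $\kappa$ may depend on $t$ in any way.

Subsets of $[0,T]\times\R^k$ are called measurable when they belong to the product of the Lebesgue and Borel $\sigma$-algebras. We use the standard projection and selection theorems.

\begin{proposition}[{\cite[Chapter III]{CV}}]\label{P-sel}
Let $G\subset[0,T]\times\R^k$ be measurable, with sections $G(t)$. Then $\{t\mid G(t)\ne\emptyset\}$ is measurable, and $G$ has a measurable selection on this set. If the sections are nonempty and closed, there is a sequence of measurable selections whose values are dense in each $G(t)$.
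\end{proposition}

In particular, the supremum over $G(t)$ of a jointly measurable function is measurable in $t$. The data and their derivatives are jointly measurable. So are the sets of triples $(t,x,y)$ in which $y$ is a Fr\'echet, or a proximal, normal at $x\in S(t)$, because the defining inequalities need only be tested on a dense sequence of selections of $S$. Finally, $\nu$ is jointly measurable: $\nu(x,y,t)\le s$ exactly when the infimum of $|y+\nabla c(x,t)'\lambda|+|v'g(x,t)|$ over a countable dense subset of $\{v\ge0,\ |\lambda|\le s\}$ is zero.

The next fact is a form of the interchange of maximization and integration; see \cite[Theorem 14.60]{RW}.

\begin{proposition}\label{P-point}
If (H1) holds and $\bar z$ is a local optimal solution with radius $\delta$, then for a.e.\ $t$ the point $\bar z(t)$ maximizes $\phi(\cdot,t)$ on $\{x\in S(t)\mid|x-\bar z(t)|\le\delta\}$.
\end{proposition}
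\begin{proof}
Otherwise there are an integer $k$ and a set $E$ of positive measure such that, for $t\in E$, the set in question contains a point $x$ with $0<\phi(x,t)-\bar\phi(t)\le k$. Select such points measurably on $E$ and keep $\bar z$ elsewhere. The resulting $z\in\Omega$ satisfies $\|z-\bar z\|_\infty\le\delta$ and $P(\bar z)<P(z)<\infty$, a contradiction.
\end{proof}

In the two lemmas below $t$ is fixed and omitted. For the first compare \cite{gfrerer,MMS}, and for the second compare \cite{ZN}.

\begin{lemma}\label{L-mult}
Let $x\in S$ and $\kappa(x)<\infty$.
\begin{itemize}
\item[(i)] $\mu(x)\le\kappa(x)$.
\item[(ii)] Let $f$ and $c$ be $C^2$, let $x$ be a local maximizer of $f$ on $S$, and put $y=\nabla f(x)$. For each $d\in K(x)$ with $y'd\ge0$ there is $\lambda\in\Lambda(x,y)$ such that $|\lambda|\le\kappa(x)|y|$ and
\[
q(\lambda):=d'\Big\{\nabla^2f(x)+\sum_{i=1}^{p+m}\lambda_i\nabla^2c_i(x)\Big\}d\le0.
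\]
\end{itemize}
\end{lemma}
\begin{proof}
In case (i), let $y$ be a Fr\'echet normal and put $d=0$, $q\equiv0$. In both cases consider the compact convex set
\[
D=\{\lambda\mid v\ge0,\ v_j=0\ \mbox{for}\ j\notin J(x,d),\ |\lambda|\le\kappa(x)|y|\}.
\]
We claim that
\begin{equation}\label{minD}
\min_{\lambda\in D}\{(y+\nabla c(x)'\lambda)'w+q(\lambda)\}\le0\quad\mbox{for all}\ w\in\R^n.
\end{equation}
Fix $w$, $k>\kappa(x)$ and $\ell>|y|$. A point of $S$ nearest to $b$ lies within $2|b-x|$ of $x$.

In case (ii), comparison with this nearest point gives $f(b)-f(x)\le\ell\,\dist(b,S)\le k\ell\rho(b)$ for $b$ near $x$. Take $b=x+\tau d+\frac12\tau^2w$ with $\tau\downarrow0$. Since $y'd\ge0$,
\[
f(b)-f(x)\ge\tfrac12\tau^2\big(y'w+d'\nabla^2f(x)d\big)+o(\tau^2).
\]
For $j\notin J(x,d)$ and small $\tau$ we have $g_j(b)>0$, so we may impose $v_j=0$ in (\ref{rho}). All other components of $c$ satisfy
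\[
c_i(b)=\tfrac12\tau^2\big(\nabla c_i(x)'w+d'\nabla^2c_i(x)d\big)+o(\tau^2).
\]
Divide by $\frac12\tau^2$ and let $\tau\downarrow0$, and then let $k\downarrow\kappa(x)$ and $\ell\downarrow|y|$. This gives (\ref{minD}).

In case (i), the nearest point gives $y'(b-x)\le k\ell\rho(b)+o(|b-x|)$. Taking $b=x+\tau w$, dividing by $\tau$ and passing to the same limits, we again get (\ref{minD}).

It remains to show that the compact convex set $\{(y+\nabla c(x)'\lambda,q(\lambda))\mid\lambda\in D\}$ meets $\{0\}\times(-\infty,0]$. If it does not, strict separation gives $w$ and $\beta\ge0$ with $(y+\nabla c(x)'\lambda)'w+\beta q(\lambda)>0$ on $D$. By compactness we may increase $\beta$ slightly and assume $\beta>0$. Then $w/\beta$ violates (\ref{minD}).
\end{proof}

\begin{lemma}\label{L-dual}
\begin{itemize}
\item[(i)] Let $b\notin S$, let $x\in S$ be nearest to $b$, and suppose that $y=(b-x)/|b-x|$ satisfies $\nu(x,y)\le s<\infty$. If $|\nabla c(\tilde x)-\nabla c(x)|\le\omega$ on the segment $[x,b]$, then
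\[
(1-s\omega)\,\dist(b,S)\le s\rho(b).
\]
\item[(ii)] For every open set $U$ meeting $S$,
\[
\sup_{S\cap U}\kappa=\sup_{S\cap U}\mu
=\sup\{\nu(x,y)\mid x\in S\cap U,\ y\ \mbox{proximal normal at}\ x,\ |y|\le1\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $\lambda\in\Lambda(x,y)$ with $|\lambda|\le s$. By $\lambda'c(x)=0$ and (\ref{rho}),
\[
|b-x|=-\lambda'\nabla c(x)(b-x)\le-\lambda'c(b)+s\omega|b-x|\le s\rho(b)+s\omega|b-x|.
\]
(ii) By Lemma \ref{L-mult}(i), the three suprema are nonincreasing from left to right. Suppose that the last one, $s$, is finite, and let $x_0\in S\cap U$. As $b\to x_0$, the points of $S$ nearest to $b$ tend to $x_0$, so (i) applies with $\omega\to0$. Hence $\kappa(x_0)\le s$.
\end{proof}

By Proposition \ref{P-sel} and Lemma \ref{L-dual}(ii), the functions $\bar\mu$ and $\kappa_\epsilon$ are measurable. By its definition, $\kappa(\cdot,t)$ is upper semicontinuous on $S(t)$, so $\bar\kappa=\inf_k\kappa_{1/k}$ is measurable as well.

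We now construct the objectives used in the converse results. By a \emph{test integrand at} $z\in\Omega$ we mean a function $\phi$ such that:
\begin{itemize}
\item (H1) holds at $z$, and $z$ is a global optimal solution of (\ref{P});
\item $\phi$ is concave in $x$, and $\nabla\phi$ is bounded on $\R^n\times[0,T]$;
\item the functions $\nabla\phi(\cdot,t)$ have a common modulus of continuity on $\R^n$.
\end{itemize}

\begin{proposition}\label{P-test}
Let $G$ be a measurable set of triples $(t,x,y)$ in which $x\in S_\epsilon(t)$, $y$ is a Fr\'echet normal to $S(t)$ at $x$ and $|y|\le1$. Assume that $(\bar z(t),0)\in G(t)$ for all $t$, and that
\[
M(t)=\sup\{\nu(x,y,t)\mid(x,y)\in G(t)\}
\]
does not belong to $L_r$. Then there are a measurable selection $(z,y)$ of $G$ and a test integrand $\phi$ at $z$ for which $z$ has no multiplier in $L_r$. If all the normals in $G$ are proximal, $\phi$ can be taken of class $C^\infty$.
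\end{proposition}
\begin{proof}
\noindent\textbf{STEP 1:} We choose $z$. If $M$ is finite a.e., put $f=M/2$. Otherwise let $f\ge0$ be a finite, measurable, nonintegrable function vanishing where $M<\infty$; it exists because Lebesgue measure has no atoms. In both cases $f\notin L_r$, and each $G(t)$ contains a pair with $\nu\ge f(t)$. Proposition \ref{P-sel} gives a selection $(z,y)$ such that $z\in\Omega_\epsilon$ and
\begin{equation}\label{large}
\nu(z(t),y(t),t)\ge f(t)~~\mbox{a.e.}~t\in[0,T].
\end{equation}

\noindent\textbf{STEP 2:} We realize $y(t)$ as a gradient at a maximizer, measurably in $t$ (compare \cite[Theorem 6.11]{RW}). For $a>0$ let $\beta_a(w)=\sqrt{a^2+|w|^2}-a$. This function is convex and $C^\infty$, and it vanishes at $0$ with its gradient. The gradient is bounded by $1$ and is $(1/a)$-Lipschitz. Moreover,
\begin{equation}\label{beta}
\beta_a(w)=\frac{|w|^2}{\sqrt{a^2+|w|^2}+a}\ge\frac25\min\Big\{|w|,\frac{|w|^2}{a}\Big\}.
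\end{equation}
We shall choose measurable functions $a_k>0$ so that $\psi(w,t)=5\sum_{k\ge1}2^{-k}\beta_{a_k(t)}(w)$ satisfies
\begin{equation}\label{major}
y(t)'w\le\psi(w,t)\quad\mbox{for all}\ w\in S(t)-z(t).
\end{equation}

Suppose first that the normals are proximal. Let $a(t)$ be the largest of the numbers $1,1/2,1/3,\dots$ for which $y(t)'w\le|w|^2/a(t)$ on $S(t)-z(t)$, and put $a_k=a$ for all $k$. Then $\psi=5\beta_{a(t)}$ is $C^\infty$, and (\ref{major}) follows from (\ref{beta}) and $|y(t)|\le1$.

In general, let $a_k(t)$ be the largest of the numbers $1/k,1/(k+1),\dots$ for which $y(t)'w\le2^{-k}|w|$ whenever $w\in S(t)-z(t)$ and $|w|<a_k(t)$. Given $w\ne0$ in $S(t)-z(t)$, let $k$ be the first index with $a_k(t)\le|w|$. Either $k=1$ or $|w|<a_{k-1}(t)$, so
\[
y(t)'w\le2^{1-k}|w|\le5\cdot2^{-k}\beta_{a_k(t)}(w)\le\psi(w,t).
\]

In both cases the $a_k$ are measurable by Proposition \ref{P-sel}. The series of gradients converges uniformly. Thus $\psi(\cdot,t)$ is convex and $C^1$, with $\psi(0,t)=0$, $\nabla\psi(0,t)=0$ and $|\nabla\psi|\le5$. A modulus of continuity of $\nabla\psi(\cdot,t)$ is
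\[
\omega(s,t)=5\sum_{k\ge1}2^{-k}\min\{2,s/a_k(t)\}\le10,
\]
which decreases to $0$ as $s\downarrow0$ for each $t$.

\noindent\textbf{STEP 3:} We make this modulus independent of $t$. By Egorov's theorem there are measurable sets $E_1\subset E_2\subset\cdots$, with union of full measure, on each of which $\omega(s,t)\to0$ uniformly. Since $f\notin L_r$, we may pass to a subsequence and assume $\|f\|_{L_r(E_i)}\ge i^2$. Put $\theta=1/i$ on $E_i\setminus E_{i-1}$, where $E_0=\emptyset$. Then $\theta\ge1/i$ on $E_i$, so $\|\theta f\|_r\ge i$ for all $i$, and $\theta f\notin L_r$. Also $\theta\omega\le10/i$ outside $E_i$, so $\theta(t)\omega(s,t)\to0$ uniformly in $t$. Define
\[
\phi(x,t)=\theta(t)\big[y(t)'(x-z(t))-\psi(x-z(t),t)\big].
\]
By (\ref{major}), $\phi(x,t)\le0=\phi(z(t),t)$ on $S(t)$. Hence $\phi$ is a test integrand at $z$. As $\nabla\phi(z(t),t)=\theta(t)y(t)$, inequality (\ref{large}) shows that any multiplier satisfies $|\lambda|\ge\theta f$ a.e., and so is not in $L_r$.
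\end{proof}

\section{KKT conditions and their converse for equality constraints}

In this section there are no inequality constraints, so that $c=h$. The modulus $\kappa$ can then be computed. We write $A^+$ for the Moore-Penrose inverse of a matrix $A$. If $A\neq0$, then $|A^+|$ is the reciprocal of its smallest positive singular value.

\begin{definition}
The system $h$ is reducible at $x\in S(t)$ if there is an index set $I_0$ such that $\{\nabla h_i(x,t)\}_{i\in I_0}$ is a basis of the span of $\{\nabla h_i(x,t)\}_{i=1}^p$, and $S(t)$ coincides near $x$ with $\{b\mid h_i(b,t)=0,\ i\in I_0\}$.
\end{definition}

Related reductions are studied in \cite{AHRS}. A system of full rank is reducible, with $I_0=\{1,\dots,p\}$.

\begin{proposition}\label{P-red}
One has $\kappa(x,t)<\infty$ if and only if $h$ is reducible at $x$. In that case $\kappa(x,t)=|\nabla h(x,t)^+|$.
\end{proposition}
\begin{proof}
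We omit $t$. Let $\kappa(x)<\infty$, and choose any $I_0$ which gives a basis. Let $b$ satisfy $h_i(b)=0$ for $i\in I_0$, and let $\tilde x\in S$ be nearest to $b$. As $b\to x$,
\[
h(b)=h(b)-h(\tilde x)=\nabla h(x)(b-\tilde x)+o(|b-\tilde x|).
\]
Therefore $\nabla h_i(x)'(b-\tilde x)=o(|b-\tilde x|)$ for $i\in I_0$, and hence for all $i$. Thus $\rho(b)=o(\dist(b,S))$, and the error bound forces $b\in S$ when $b$ is close to $x$.

Conversely, let $h$ be reducible at $x$. Near $x$ the set $S$ is a $C^1$ manifold, whose normal space at $\tilde x$ has the basis $\{\nabla h_i(\tilde x)\}_{i\in I_0}$. The other $h_i$ vanish on $S$, so their gradients lie in this space. Consequently $\nabla h$ has constant rank on $S$ near $x$, and the Fr\'echet normals at $\tilde x$ form the range of $\nabla h(\tilde x)'$. It follows that $\mu(\tilde x)=|\nabla h(\tilde x)^+|$, and that this function is continuous on $S$ near $x$. By Lemmas \ref{L-mult}(i) and \ref{L-dual}(ii), $\mu(x)\le\kappa(x)\le\sup_{S\cap U}\mu$ for every open $U\ni x$. Hence $\kappa(x)=\mu(x)$.
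\end{proof}

Part (i) of the next theorem contains \cite[Theorem 3.1]{MO}. Part (ii) shows that its hypothesis is necessary, once the conclusion is required throughout a tube.

\begin{theorem}\label{T-eq}
Let $h$ be of class $C^2$.
\begin{itemize}
\item[(i)] Let $\phi$ be $C^2$ and satisfy (H1), and let $\bar z$ be a local optimal solution. Suppose that $h$ is reducible at $\bar z(t)$ for a.e.\ $t$ and that $|\nabla\bar h^+|\in L_r$. Then $u=-(\nabla\bar h')^+\nabla\bar\phi$ is a multiplier in $L_r$ and, for a.e.\ $t$,
\[
d'\Big\{\nabla^2\bar\phi(t)+\sum_{i=1}^pu_i(t)\nabla^2\bar h_i(t)\Big\}d\le0\quad\mbox{whenever}\ \nabla\bar h(t)d=0.
\]
\item[(ii)] Suppose that a multiplier in $L_r$ exists for every $z\in\Omega_\epsilon$ and every $C^\infty$ test integrand at $z$. Then, for a.e.\ $t$, $h$ is reducible at every point of $S_\epsilon(t)$, and $t\mapsto\sup_{x\in S_\epsilon(t)}|\nabla h(x,t)^+|$ belongs to $L_r$.
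\end{itemize}
\end{theorem}
\begin{proof}
(i) The map $A\mapsto A^+$ is Borel, so $u$ is measurable, and $u\in L_r$ by (H1). By Proposition \ref{P-point}, $\nabla\bar\phi(t)$ is normal to the manifold $S(t)$ at $\bar z(t)$. It therefore lies in the range of $\nabla\bar h(t)'$, and $u$ is a multiplier. Every $d$ with $\nabla\bar h(t)d=0$ is the velocity at $\bar z(t)$ of a $C^2$ curve in $S(t)$. Along this curve $\phi(\cdot,t)+u(t)'h(\cdot,t)$ equals $\phi(\cdot,t)$, and so has a local maximum at $\bar z(t)$. Its gradient vanishes there, and two differentiations give the inequality.

(ii) Let $G$ consist of all $(t,x,y)$ with $x\in S_\epsilon(t)$ and $y$ a proximal normal at $x$, $|y|\le1$. By Lemma \ref{L-dual}(ii), the function $M$ of Proposition \ref{P-test} is $\kappa_\epsilon$. That proposition and our hypothesis give $\kappa_\epsilon\in L_r$. Now apply Proposition \ref{P-red}.
\end{proof}

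\begin{example}\label{E-eq}
Let $h(x,t)=(x_2-x_1^2,\ x_1(x_2-x_1^2))$ and $\bar z=0$. The system is reducible at every feasible point, with $I_0=\{1\}$, and $\kappa_\epsilon\le1$. Thus Theorem \ref{T-eq}(i) applies with $r=\infty$. The rank of $\nabla h$ is $1$ on $S(t)$ and $2$ elsewhere, so the full rank, Mangasarian-Fromovitz and constant rank conditions all fail. AKKT-regularity \cite[Definition 3.1]{AKKTreg} fails too: for $x^k=(0,1/k)$ and $u^k=(0,k)$ we have $\nabla h(x^k,t)'u^k=(1,0)$, which is not in the range of $\nabla\bar h(t)'$.
\end{example}

\section{KKT conditions and their converse for equality and inequality constraints}

We return to problem (\ref{P}), beginning with first order conditions at the single point $\bar z$. Guignard's condition at $\bar z(t)$ says that $\Lambda(\bar z(t),y,t)\ne\emptyset$ for every Fr\'echet normal $y$. By Carath\'eodory's theorem for cones, it is equivalent to $\bar\mu(t)<\infty$. The following is thus a continuous-time version of the theorem of Gould and Tolle \cite{GT}.

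\begin{proposition}\label{P-first}
If $\bar\mu\in L_r$, then $\bar z$ has a multiplier in $L_r$ for every $\phi$ satisfying (H1) for which it is a local optimal solution. If $\bar\mu\notin L_r$, there is a test integrand at $\bar z$ for which no such multiplier exists.
\end{proposition}
\begin{proof}
In the first case $\nabla\bar\phi(t)$ is a Fr\'echet normal, by Proposition \ref{P-point}. Proposition \ref{P-sel} then gives a multiplier with $|\lambda|\le\bar\mu|\nabla\bar\phi|$. In the second case apply Proposition \ref{P-test} to the set of all $(t,\bar z(t),y)$ with $y$ a Fr\'echet normal, $|y|\le1$.
\end{proof}

Test integrands satisfy the hypotheses placed on the objective in \cite{AKKTreg}. So, in the setting of that paper, AKKT-regularity implies $\bar\mu\in L_\infty$. By Example \ref{E-eq}, the implication is strict.

From now on $c$ is of class $C^2$. For $x\in S(t)$ and $d\in K(x,t)$, put
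\begin{align*}
Z(x,d,t)&=\{\xi\in\R^{p+m}\mid\nabla c(x,t)'\xi=0,\ \xi_{p+j}=0\ \mbox{for}\ j\notin J(x,d,t)\},\\
Q(x,\xi,d,t)&=\sum_{i=1}^{p+m}\xi_i\,d'\nabla^2c_i(x,t)d.
\end{align*}
Along $\bar z$, the critical cone, the critical subspace and the Hessian of the Lagrangian are
\begin{align*}
C(t)&=\{d\in K(\bar z(t),t)\mid\nabla\bar\phi(t)'d\ge0\},\\
N(t)&=\{d\mid\nabla\bar h(t)d=0,\ \nabla\bar g_j(t)'d=0,\ j\in I_a(\bar z(t),t)\},\\
H(\lambda,t)&=\nabla^2\bar\phi(t)+\sum_{i=1}^pu_i\nabla^2\bar h_i(t)+\sum_{j=1}^mv_j\nabla^2\bar g_j(t).
\end{align*}
A \emph{critical direction} is a function $\gamma\in L_\infty$ with $\gamma(t)\in C(t)$ a.e. Two further conditions will be used, only to make the multiplier independent of the direction. Both are pointwise and involve no constants.
\begin{itemize}
\item[(H3)] At the point $x\in S(t)$: $Q(x,\xi,d,t)=0$ for all $d\in K(x,t)$ and $\xi\in Z(x,d,t)$.
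\item[(H4)] For a.e.\ $t$, the quadratic forms $Q(\bar z(t),\xi,\cdot,t)$ on $N(t)$, with $\xi\in Z(\bar z(t),0,t)$, form a space of dimension at most one.
\end{itemize}

\begin{remark}\label{R-rank}
Suppose that $\sigma(t)>0$ and $|\nabla\bar c(t)'\lambda|\ge\sigma(t)|\lambda|$ whenever $v\ge0$ and $v'\bar g(t)=0$. This is the Mangasarian-Fromovitz condition. It persists at nearby feasible points with any smaller constant, and it implies Guignard's condition there. Lemma \ref{L-dual}(ii) gives $\bar\kappa(t)\le1/\sigma(t)$.

In \cite[Theorem 4.1]{MO}, the Jacobian $\Upsilon(t)$ of $(x,w)\mapsto(h,(g_j-w_j^2)_j)$, taken at $x=\bar z(t)$, $w_j=\sqrt{\bar g_j(t)}$, satisfies $|\Upsilon|\le K_1$ and $\det(\Upsilon\Upsilon')\ge K_0>0$. For the above $\lambda$ we have $\Upsilon'\lambda=(\nabla\bar c'\lambda,0)$, so we may take $\sigma=\sqrt{K_0}/K_1^{p+m-1}$. Hence $\bar\kappa\in L_\infty$. The active gradients are independent, so $Z=\{0\}$ and (H3) holds at $\bar z(t)$. The converse already fails for $0\le z(t)\le t$ and $\bar z=0$, where $\kappa_\epsilon=1$ and (H3) holds, but $\det(\Upsilon\Upsilon')=4t$.
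\end{remark}

\begin{remark}\label{R-cr}
The relaxed constant rank condition at $x$ asks that the gradients of all the equalities, together with those of any subset of the active inequalities, have constant rank near $x$. It implies $\kappa(x,t)<\infty$ \cite{MS}. It also implies (H3). Indeed, the constant rank theorem gives a $C^2$ curve through $x$, with velocity $d$, on which $h$ and the $g_j$, $j\in J(x,d,t)$, vanish; differentiate $\xi'c$ twice along it. For this argument, and for the resulting independence of the multiplier, see \cite{AES,AHRS}.
\end{remark}

Three examples explain the form of the theorems. In all of them $T=1$ and $\bar z=0$ is a global optimal solution.

\begin{example}\label{E-sharp}
Let $\alpha>0$, $\phi=x_1^2-x_2$ and $g=(x_2,\ t^\alpha(x_2-x_1^2))$. Then $S(t)=\{x_2\ge x_1^2\}$ and $\dist(\cdot,S(t))\le t^{-\alpha}\rho$. The points $(s,0)$, $s\to0$, show that $\bar\kappa(t)=t^{-\alpha}$, whereas $\bar\mu\le1$. The multipliers are given by $v\ge0$, $v_1+t^\alpha v_2=1$, and $v=(1,0)$ is a bounded one. For the critical vector $d=(1,0)$, however, $d'Hd=2-2t^\alpha v_2$, which is nonpositive only for $v=(0,t^{-\alpha})$. So the bound (\ref{bound}) below is attained, and $\bar\kappa$ cannot be replaced there by $\bar\mu$.
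\end{example}

\begin{example}\label{E-dir}
This example is of the type found by Arutyunov and by Anitescu \cite{anitescu}. Let $\phi=\frac12(x_1^2+x_2^2)-x_3$ and
\[
g_j=x_3-\mathrm{Re}\big(e^{2\pi\mathrm{i}j/3}(x_1+\mathrm{i}x_2)^2\big),\quad j=1,2,3.
\]
Feasibility implies $x_3\ge\frac12(x_1^2+x_2^2)$, and increasing $x_3$ shows that $\kappa_\epsilon\le1$. On $N(t)=\{d_3=0\}$ the form $H(\lambda,t)$ has trace $2$ for every $\lambda$. Hence no single multiplier serves all critical directions. The space in (H4) has dimension two.
\end{example}

\begin{example}\label{E-lines}
Let $\phi=x_2(x_1-x_2)$ and $h=x_1x_2(x_1-x_2)$. The set $S$ consists of three lines. We have $\nabla h\ne0$ on $S\setminus\{0\}$, and the only Fr\'echet normal at $0$ is zero. So, in $\R^2$, the KKT conditions hold at every local maximizer on $S$ of every $C^1$ function. Nevertheless $\kappa(0)=\infty$, and $d'Hd=2$ for the critical vector $d=(2,1)$ and every multiplier. In finite dimensions, therefore, a stable first order qualification yields neither an error bound nor a second order condition. In continuous time the defect is visible at first order: along $z(t)=(\delta t,0)$ the modulus $\mu=(\delta t)^{-2}$ is not integrable, however small $\delta>0$ is.
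\end{example}

We can now state the necessary conditions.

\begin{theorem}\label{T-direct}
Let $\phi$ and $c$ be of class $C^2$, let (H1) hold, and let $\bar z$ be a local optimal solution of (\ref{P}). Suppose that $\bar\kappa(t)<\infty$ for a.e.\ $t$.
\begin{itemize}
\item[(i)] For each critical direction $\gamma$ there is a multiplier $\lambda$ such that, for a.e.\ $t$,
\begin{gather}
|\lambda(t)|\le\bar\kappa(t)\,|\nabla\bar\phi(t)|,\label{bound}\\
\gamma(t)'H(\lambda(t),t)\gamma(t)\le0.\label{soc}
\end{gather}
In particular $\lambda\in L_r$ if $\bar\kappa\in L_r$, and, the value $-\infty$ being allowed,
\begin{equation}\label{isoc}
\int_0^T\gamma(t)'H(\lambda(t),t)\gamma(t)\,dt\le0.
\end{equation}
\item[(ii)] If (H3) holds at $\bar z(t)$ for a.e.\ $t$, then every multiplier satisfies (\ref{soc}) for every critical direction.
\item[(iii)] If (H4) holds, there is one multiplier satisfying (\ref{bound}) and satisfying (\ref{soc}) for every $\gamma\in L_\infty$ with $\gamma(t)\in N(t)$ a.e.
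\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{P-point}, Lemma \ref{L-mult}(ii) applies to $f=\phi(\cdot,t)$ at $\bar z(t)$ for a.e.\ $t$. Write $\Lambda(t)=\Lambda(\bar z(t),\nabla\bar\phi(t),t)$, and let $\Lambda_0(t)$ be the compact convex set of its elements that satisfy (\ref{bound}). The lemma says that $\Lambda_0(t)\ne\emptyset$ and
\begin{equation}\label{minH}
\min_{\lambda\in\Lambda_0(t)}d'H(\lambda,t)d\le0\quad\mbox{for all}\ d\in C(t).
\end{equation}

\noindent\textbf{STEP 1:} The set of $(t,\lambda)$ with $\lambda\in\Lambda_0(t)$ and $\gamma(t)'H(\lambda,t)\gamma(t)\le0$ is measurable, and its sections are nonempty by (\ref{minH}). A measurable selection proves (i).

\noindent\textbf{STEP 2:} Let $d\in C(t)$ and $\lambda\in\Lambda(t)$. Then
\[
0\le\nabla\bar\phi(t)'d=-\sum_{j\in I_a(\bar z(t),t)}v_j\nabla\bar g_j(t)'d,
\]
and each term of the sum is nonnegative. So $v_j=0$ for $j\notin J(\bar z(t),d,t)$. The difference of two elements of $\Lambda(t)$ therefore lies in $Z(\bar z(t),d,t)$. Under (H3), the number $d'H(\lambda,t)d$ is then the same for all $\lambda\in\Lambda(t)$, and (ii) follows from (\ref{minH}).

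\noindent\textbf{STEP 3:} For (iii) we use Yuan's lemma \cite{yuan}, as Haeser \cite{haeser} does in finite dimensions. It states that if two quadratic forms on a Euclidean space satisfy $\min\{A_0(d),A_1(d)\}\le0$ for all $d$, then one of their convex combinations is negative semidefinite.

Differences of elements of $\Lambda_0(t)$ lie in $Z(\bar z(t),0,t)$. By (H4), the restrictions to $N(t)$ of the forms $H(\lambda,t)$, $\lambda\in\Lambda_0(t)$, make up a compact convex subset of a line, that is, a segment $[A_0,A_1]$. Since $\Lambda(t)\ne\emptyset$, we have $N(t)\subset C(t)$. Thus (\ref{minH}) gives $\min\{A_0,A_1\}\le0$ on $N(t)$, and some $\lambda\in\Lambda_0(t)$ makes $\Pi(t)H(\lambda,t)\Pi(t)$ negative semidefinite, where $\Pi(t)$ is the orthogonal projector onto $N(t)$. The function $\Pi$ is measurable, since it equals $I-A^+A$, with $A$ obtained from $\nabla\bar c$ by setting the inactive rows to zero. Proposition \ref{P-sel} provides a measurable choice of $\lambda$.
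\end{proof}

By Remark \ref{R-rank}, parts (i) and (ii) contain \cite[Theorem 4.1]{MO} and extend its conclusion from $N(t)$ to $C(t)$. By Remark \ref{R-cr} and Proposition \ref{P-first}, the same conclusion holds whenever $\bar\mu\in L_\infty$ and the relaxed constant rank condition holds at almost every instant, on neighborhoods that need not be uniform in $t$.

The main result is that, in a tube, the error bound and (H3) are also necessary. In its statement, critical directions and $H$ are taken along $z$.

\begin{theorem}\label{T-main}
Let $c$ be of class $C^2$, $\bar z\in\Omega$, $\epsilon>0$ and $1\le r\le\infty$. Call $(z,\phi)$ an optimal pair if $z\in\Omega_\epsilon$, $\phi$ is $C^2$ and satisfies (H1) at $z$, and $z$ is a local optimal solution of (\ref{P}). The following are equivalent:
\begin{itemize}
\item[(a)] $\kappa_\epsilon\in L_r$;
\item[(b)] for every optimal pair and every critical direction $\gamma$, there is a multiplier in $L_r$ satisfying (\ref{soc}), and hence (\ref{isoc});
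\item[(c)] for every $z\in\Omega_\epsilon$ and every $C^\infty$ test integrand at $z$, there is a multiplier in $L_r$.
\end{itemize}
The following are also equivalent:
\begin{itemize}
\item[(d)] $\kappa_\epsilon\in L_r$ and, for a.e.\ $t$, (H3) holds at every point of $S_\epsilon(t)$;
\item[(e)] every optimal pair has a multiplier in $L_r$, and each such multiplier satisfies (\ref{isoc}) for all critical directions.
\end{itemize}
\end{theorem}
\begin{proof}
\noindent\textbf{STEP 1:} (a) implies (b), and (d) implies (e). For $z\in\Omega_\epsilon$ we have $\kappa(z(t),t)\le\kappa_\epsilon(t)$. It suffices to apply parts (i) and (ii) of Theorem \ref{T-direct} at $z$.

\noindent\textbf{STEP 2:} Each of (b) and (e) implies (c), and (c) implies (a). The first assertion is immediate, taking $\gamma=0$ in (b). For the second, let
\[
G=\{(t,x,y)\mid x\in S_\epsilon(t),\ y\ \mbox{is a proximal normal at}\ x,\ |y|\le1\}.
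\]
By Lemma \ref{L-dual}(ii), the supremum of $\nu$ over $G(t)$ is $\kappa_\epsilon(t)$. If (a) fails, Proposition \ref{P-test} gives $z\in\Omega_\epsilon$ and a $C^\infty$ test integrand at $z$ with no multiplier in $L_r$, so (c) fails.

\noindent\textbf{STEP 3:} (e) implies (d). In view of Step 2, only (H3) has to be checked. Consider the measurable set of all $(t,x,d,\xi)$ such that
\[
x\in S_\epsilon(t),\quad d\in K(x,t),\quad\xi\in Z(x,d,t),\quad|d|\le1,\quad|\xi|\le1,\quad Q(x,\xi,d,t)>0.
\]
Since $d$ and $\xi$ can be rescaled and $\xi$ can be replaced by $-\xi$, its projection $E$ onto $[0,T]$ is the set of instants at which (H3) fails somewhere in $S_\epsilon(t)$. Suppose that $E$ has positive measure. Take a measurable selection $(z,\gamma,\xi)$ on $E$, and extend it by $(\bar z,0,0)$.

Let $\lambda^0(t)=(0,v^0(t))$, where $v^0_j(t)=1$ for $j\in J(z(t),\gamma(t),t)$ and $v_j^0(t)=0$ otherwise. Define
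\[
\theta(t)=\frac1{1+|\nabla c(z(t),t)'\lambda^0(t)|},\qquad\phi(x,t)=-\theta(t)\,\lambda^0(t)'c(x,t).
\]
Then $\phi(x,t)\le0=\phi(z(t),t)$ on $S(t)$ and $|\nabla\phi(z(t),t)|\le1$, so $(z,\phi)$ is an optimal pair. The direction $\gamma$ is critical, since $\nabla\phi(z(t),t)'\gamma(t)=0$. Because $\xi(t)\in Z(z(t),\gamma(t),t)$ and $|\xi(t)|\le1$, the bounded function $\lambda=\theta(\lambda^0+\xi)$ is a multiplier. For this multiplier,
\[
\gamma(t)'H(\lambda(t),t)\gamma(t)=\theta(t)\,Q(z(t),\xi(t),\gamma(t),t),
\]
which is positive on $E$ and zero elsewhere. This contradicts (\ref{isoc}).
\end{proof}

When the constraint gradients are equicontinuous, as is assumed in \cite{MO}, condition (a) with $r=\infty$ amounts to metric subregularity of the constraints in $L_\infty$.

\begin{corollary}
Suppose that $|\nabla c(x,t)-\nabla c(\tilde x,t)|\le\omega_0(|x-\tilde x|)$ for a.e.\ $t$ and all $x,\tilde x$ within $\epsilon_0>0$ of $\bar z(t)$, where $\omega_0(s)\downarrow0$ as $s\downarrow0$. Then (a)--(c) hold with $r=\infty$ for some $\epsilon>0$ if and only if there are $k,\delta>0$ such that
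\begin{equation}\label{subreg}
\inf_{\tilde z\in\Omega}\|z-\tilde z\|_\infty\le k\,\|\rho(z(\cdot),\cdot)\|_\infty\quad\mbox{whenever}\ \|z-\bar z\|_\infty\le\delta.
\end{equation}
\end{corollary}
\begin{proof}
Let $\kappa_\epsilon\le s$ a.e., with $s>0$. Choose $\delta>0$ so that $2\delta<\min\{\epsilon,\epsilon_0\}$ and $s\omega_0(\delta)\le1/2$. If $|b-\bar z(t)|\le\delta$, a point of $S(t)$ nearest to $b$ lies within $\delta$ of $b$ and within $2\delta$ of $\bar z(t)$. Lemma \ref{L-dual} gives $\dist(b,S(t))\le2s\rho(b,t)$. A measurable selection of points nearest to $z(t)$ yields (\ref{subreg}) with $k=2s$.

Conversely, assume (\ref{subreg}) and suppose that $\kappa_\delta>k$ on a set of positive measure. For $t$ in this set there is $b$ with $|b-\bar z(t)|<\delta$ and $\dist(b,S(t))>k\rho(b,t)$. Hence there are rationals $\alpha>\beta>0$ and a set $E$ of positive measure on which one can select $b(t)$ measurably with
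\[
|b(t)-\bar z(t)|<\delta,\qquad\dist(b(t),S(t))\ge\alpha,\qquad k\rho(b(t),t)\le\beta.
\]
The function equal to $b$ on $E$ and to $\bar z$ elsewhere violates (\ref{subreg}). So $\kappa_\delta\le k$ a.e.
\end{proof}

\begin{remark}
The necessity of (a) uses the fact that, as in hypothesis (H1) of \cite{MO}, the Hessian of $\phi$ need not be bounded uniformly in $t$. It fails for the smaller class of objectives with $|\nabla^2\phi|\le L$ for some constant $L$. Take $h=x_1x_2$ and $\bar z=0$, so that $\kappa_\epsilon=\infty$ by Proposition \ref{P-red}. Let $(z,\phi)$ be an optimal pair from this class, with radius $\delta$. Where $z(t)=(s,0)$ and $s\ne0$, we have $\partial_1\phi=0$ and $u=-\partial_2\phi/s$. If $|s|\le\delta/2$, comparison with the points $(0,\pm s)$ gives $|u|\le L$; otherwise $|u|\le2|\nabla\phi|/\delta$. The other axis is symmetric, and $u=0$ serves where $z(t)=0$. Thus a bounded multiplier always exists.
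\end{remark}

\end{document}
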